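# An elementary proof of the Ruppert–Cline rates for iterated transformation-kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruppert and Cline (1994) showed that a kernel density estimator attains the rates of higher-order kernels when it is applied repeatedly to data transformed by the current estimate of the distribution function. We give a short, self-contained proof of their theorem. The density is assumed positive at a point $x$, with $m$ bounded derivatives near $x$. The kernel is symmetric, compactly supported and $m+1$ times continuously differentiable, and the bandwidths are asymptotically proportional to $h=n^{-1/(2m+1)}$. For fixed $j$ and $l\le m$, the $l$-th derivative of the $j$-th iterate then has error $O_P(h^{\min(2j,\,m-l)})$, uniformly within any fixed multiple of $h$ from $x$.

One integration by parts separates the sampling error from the estimated transformation. For a nonnegative kernel, the only probability then needed is the variance of a binomial count and Markov's inequality. The same proof covers odd $m$ and data-dependent bandwidths, and a short supplement covers kernels with negative values.

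*AMS subject classifications.* 62G07, 62G20.

*Key words and phrases.* Bias reduction, integration by parts, random bandwidths, rates of convergence, twicing.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ and cdf $F$. For a symmetric kernel $K$ with integral 1, write $K_b(y)=b^{-1}K(y/b)$. Given a smooth increasing function $g$, one can form a kernel estimate from the values $g(X_i)$ and return to the original scale. The result is the transformation-kernel density estimator (TKDE)

$$
g'(y)\,n^{-1}\sum_{i=1}^n K_b\{g(y)-g(X_i)\}. \tag{1.1}
$$

The identity transformation gives the ordinary kernel estimator. The choice $g=F$ would make the transformed density constant, and smoothing a constant produces no bias.

Ruppert and Cline (1994) proposed taking for $g$ the integral of a previous estimate of $f$, and iterating. Their main result, Theorem 2.1 of that paper, says that each step gains two powers of the bandwidth, up to the limit set by the smoothness of $f$. Abramson (1984) had earlier used a flattening transformation in nearest neighbor estimation. Jones, Linton and Nielsen (1995) studied a related multiplicative correction, and Jones and Signorini (1997) compared several methods of this kind. Hössjer and Ruppert (1995) identified the leading bias and stochastic terms of the iterated TKDE.

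The obstacle in the analysis is that $g$ is computed from the very data to which it is applied. Ruppert and Cline replace $g$ by a Taylor polynomial and bound the covering numbers of a class of kernels indexed by polynomials. They then apply a uniform convergence theorem of Pollard (1984), together with a functional central limit theorem, and finally estimate the cost of the replacement.

Here none of these steps is needed. Let $F_n$ be the empirical cdf, and let $D=F_n-F-(F_n-F)(x)$. For a suitable interval $J$ about $x$, of length proportional to the bandwidth,

$$
\int_J K_b\{z-g(v)\}\,dD(v)=\int_J K_b'\{z-g(v)\}\,g'(v)\,D(v)\,dv. \tag{1.2}
$$

If $g'$ is bounded, the right side and its derivatives in $z$ are controlled by the single random variable $\int_J|D|$. This variable does not involve $g$, so the dependence of $g$ on the data is irrelevant. The rest of the proof is the chain rule and Taylor's formula, applied to an exact recursion for the error.

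Integration by parts against $F_n-F$ is classical for the ordinary kernel estimator; see Nadaraya (1965), Schuster (1969) and, for the use of local increments, Stute (1982). From Ruppert and Cline we keep the induction over all derivatives on shrinking neighborhoods, the chain-rule passage between the two scales, and the second-order bias bound for a nearly uniform density. Our contribution is to use (1.2) in place of the empirical process part of their proof and the polynomial approximation that served it.

Section 2 states the theorem, Section 3 illustrates it and Section 4 relates the argument to other work. The proof is in Section 5.

## 2. Asymptotics

Fix a point $x$ and integers $m\ge1$ and $t\ge1$, and put $h=n^{-1/(2m+1)}$. We work under four assumptions.

**(A1)** $X_1,\dots,X_n$ are iid with density $f$. We have $f(x)>0$, and the first $m$ derivatives of $f$ exist and are bounded near $x$.

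**(A2)** $K$ is symmetric, integrates to 1, vanishes outside $[-1,1]$ and has $m+1$ continuous derivatives on $\mathbb R$.

**(A3)** The bandwidths $h_1,\dots,h_t$ are positive and may depend on the data. Each ratio $h_j/h$ converges in probability to a constant $c_j\in(0,\infty)$.

**(A4)** Starting from $\hat f_0(y)=1$ and $\hat F_0(y)=y$, the estimates are defined for $0\le j<t$ by

$$
\hat f_{j+1}(y)=\hat f_j(y)\,n^{-1}\sum_{i=1}^nK_{h_{j+1}}\{\hat F_j(y)-\hat F_j(X_i)\},
\qquad
\hat F_{j+1}(y)=\int_{-\infty}^y\hat f_{j+1}(v)\,dv .
$$

Thus $\hat f_1$ is the ordinary kernel estimator, and $\hat f_j$ is the $j$-step TKDE with uniform target. By induction, each $\hat f_j$ with $j\ge1$ has compact support and $m+1$ continuous derivatives.

**THEOREM 2.1.** *Assume* (A1)–(A4). *For every $M>0$, $1\le j\le t$ and $0\le l\le m$,*

$$
\sup_{|y-x|\le Mh}\bigl|\hat f_j^{(l)}(y)-f^{(l)}(y)\bigr|=O_P\bigl(h^{\min(2j,\,m-l)}\bigr). \tag{2.1}
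$$

Once enough steps have been taken, the exponent no longer depends on $j$.

**COROLLARY 2.1.** *Under* (A1)–(A4), *if $2j\ge m-l$, then the left side of* (2.1) *is $O_P(n^{-(m-l)/(2m+1)})$.*

**REMARK 2.1.** By (A3), $h$ may be replaced by $h_j$ on the right side of (2.1). Theorem 2.1 of Ruppert and Cline (1994) is therefore the case $m=2t$ with nonrandom bandwidths. They assume one more derivative of $K$ than (A2) does. The case $m=2t-1$ is the variant stated in their Remark 2.1. Their Section 4 mentions the extension to random bandwidths but does not carry it out.

**REMARK 2.2.** The natural setting is $K\ge0$, which makes every $\hat F_j$ monotone. Nonnegativity is not among the listed assumptions of Ruppert and Cline, so we do not impose it. When $K$ has negative values, $\hat F_j$ can leave $[0,1]$, and (A4) reads their identity transformation as the identity on $\mathbb R$.

## 3. Examples

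Take $m=6$, so that $h=n^{-1/13}$, and let $K(y)$ be proportional to $(1-y^2)^8$ on $[-1,1]$. The exponents of $h$ in (2.1) are as follows, with a row added for the starting function $\hat f_0$.

| | $l=0$ | $l=1$ | $l=2$ | $l=3$ | $l=4$ | $l=5$ | $l=6$ |
|---|---|---|---|---|---|---|---|
| $j=0$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $j=1$ | 2 | 2 | 2 | 2 | 2 | 1 | 0 |
| $j=2$ | 4 | 4 | 4 | 3 | 2 | 1 | 0 |
| $j\ge3$ | 6 | 5 | 4 | 3 | 2 | 1 | 0 |

The table displays the induction. To obtain an entry, go up one row, move $r=\min(2,m-l)$ columns to the right, and add $r$. The sampling error introduced at each step has exponent $m-l$, so it never spoils this rule.

As a second example, Ruppert and Cline scaled the bandwidths in their computations by the interquartile range of the transformed data. Let $R_j$ be the sample interquartile range of $\hat F_{j-1}(X_1),\dots,\hat F_{j-1}(X_n)$, replaced by 1 if it is zero, and put $h_j=chR_j$ for a constant $c>0$.

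If $F$ has unique quartiles, $R_1$ converges in probability to their difference, which is positive. If $h_1,\dots,h_j$ satisfy (A3), then (5.7) below shows that the values $\hat F_j(X_i)$ differ from the uniform variables $F(X_i)$ by a common shift and a uniformly $o_P(1)$ term. Hence $R_{j+1}\to1/2$ in probability. By induction (A3) holds, so under (A1) and (A2) the theorem applies to this rule.

## 4. Further comments

Let $S$ denote convolution with $K_{h_{j+1}}$, and let $T$ carry a density from the transformed scale back to the original one. Near $x$, the recursion (5.6) has the form

$$
\hat f_{j+1}-f=T(I-S)T^{-1}(\hat f_j-f)+\text{sampling error}.
$$

Without $T$, this is the familiar recursion for Tukey's (1977) twicing, which Stuetzle and Mittal (1979) connected with higher-order kernels. Repeated twicing of regression smoothers is studied by Di Marzio and Taylor (2008) and Park, Lee and Ha (2009). The TKDE can thus be viewed as twicing with a change of coordinates at each step. Lemma 5.1 says that these changes do not affect orders of magnitude.

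The expansion of Hössjer and Ruppert (1995) gives information that (2.1) does not, namely a bias coefficient and an equivalent kernel of order $2t$. The proof below shows that neither has to be computed to obtain the rates. Their bias coefficient for $\hat f_t^{(l)}$ involves derivatives of $f$ up to order $2t+l$, whereas (2.1) with $m=2t$ covers every $l\le 2t$ with $2t$ bounded derivatives. This comparison rests on the published summary of their paper, and we claim no priority over it for any individual device.

We do not treat limiting distributions or nonuniform targets, which are the subject of Theorems 2.2 and 2.3 of Ruppert and Cline (1994).

## 5. Proofs

Translate the data so that $x=0$. We write "whp" for "with probability tending to 1", and call an interval $[-Mh,Mh]$, with $M$ fixed, a *window*. For a random function $u$ depending on $n$, the notation

$$
u=O_l(a_n)
$$

means that, for **every** fixed $M$, the function $u$ is whp defined and $l$ times differentiable on $[-Mh,Mh]$, and

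$$
\max_{0\le k\le l}\ \sup_{|y|\le Mh}|u^{(k)}(y)|=O_P(a_n).
$$

Call a random function $g$ *regular* if $g(0)=0$, $g'=O_m(1)$, and there is a constant $C$ such that, on each window, $C^{-1}\le g'\le C$ whp. Its *local inverse* $q$ is the inverse of its restriction to the largest open interval about 0 on which $g'>0$. Put

$$
T_gu=(u\circ g)\,g'.
$$

Throughout, $b$ is a possibly random bandwidth with $b/h\to c\in(0,\infty)$ in probability, so that $ch/2\le b\le2ch$ whp. The first two lemmas are calculus.

**LEMMA 5.1.** *Let $g$ be regular and $0\le l\le m$. If $u=O_l(a_n)$, then $T_gu=O_l(a_n)$. The local inverse $q$ of $g$ is also regular.*

**PROOF.** For $k\le l$, the derivative $(T_gu)^{(k)}$ is a linear combination of $u\circ g,\dots,u^{(k)}\circ g$ whose coefficients are fixed polynomials in $g',\dots,g^{(k+1)}$. Whp $g$ maps $[-Mh,Mh]$ into $[-CMh,CMh]$. This proves the first assertion.

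Whp $C^{-1}\le g'\le C$ on $[-CMh,CMh]$. Then $q$ is defined on $[-Mh,Mh]$, maps it into $[-CMh,CMh]$, and has $q'=1/(g'\circ q)\in[C^{-1},C]$ there. Repeated differentiation, beginning with $q''=-(g''\circ q)(q')^3$, expresses $q^{(k+1)}$ for $k\le m$ as a fixed polynomial in $q'$ and $g''\circ q,\dots,g^{(k+1)}\circ q$. Hence $q'=O_m(1)$. □

**LEMMA 5.2.** *If $r\in\{0,1,2\}$ and $\psi=O_{l+r}(a_n)$, then $\psi-K_b*\psi=O_l(h^ra_n)$.*

**PROOF.** For $k\le l$ and $|z|\le Mh$, dominated convergence gives

$$
(\psi-K_b*\psi)^{(k)}(z)=\int_{-1}^1K(w)\{\psi^{(k)}(z)-\psi^{(k)}(z-bw)\}\,dw .
$$

In absolute value this is at most $2b^r\bigl(\int|K|\bigr)\sup_{|y|\le Mh+b}|\psi^{(k+r)}(y)|$. The bound is immediate for $r=0$ and follows from the mean value theorem for $r=1$. For $r=2$ it follows from Taylor's formula and $\int wK(w)\,dw=0$. □

The next lemma bounds the sampling error. The transformation in it may depend on the sample in any way.

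**LEMMA 5.3.** *Let $g:\mathbb R\to\mathbb R$ be regular, with local inverse $q$. Suppose that for every $M$ there is a constant $A$ such that whp*

$$
|g(v)|>Mh\quad\text{for all } |v|\ge Ah. \tag{5.1}
$$

*Put $\varphi=T_qf$ and $\hat\varphi(z)=n^{-1}\sum_{i}K_b\{z-g(X_i)\}$. Then, for $0\le l\le m$,*

$$
\hat\varphi-K_b*\varphi=O_l(h^{m-l}).
$$

**PROOF.** Fix $M$, choose $A$ so that (5.1) holds with $M+2c$ in place of $M$, and let $J=[-Ah,Ah]$. The following hold whp, simultaneously for all $|z|\le Mh$. On $J$ we have $C^{-1}\le g'\le C$, the image $g(J)$ contains $[z-b,z+b]$, and $K_b\{z-g(v)\}=0$ for $|v|\ge Ah$. The substitution $w=g(v)$ then gives

$$
(K_b*\varphi)(z)=\int K_b(z-w)\varphi(w)\,dw=\int_JK_b\{z-g(v)\}f(v)\,dv .
$$

Let $D(v)=(F_n-F)(v)-(F_n-F)(0)$. Integration by parts, in which the boundary terms vanish, yields

$$
(\hat\varphi-K_b*\varphi)(z)=\int_JK_b\{z-g(v)\}\,dD(v)=b^{-2}\int_JK'\Bigl(\frac{z-g(v)}b\Bigr)g'(v)D(v)\,dv .
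$$

Differentiating $k\le m$ times in $z$, we obtain

$$
\sup_{|z|\le Mh}\bigl|(\hat\varphi-K_b*\varphi)^{(k)}(z)\bigr|\le C\,b^{-k-2}\,\sup|K^{(k+1)}|\int_J|D(v)|\,dv. \tag{5.2}
$$

Up to sign, $nD(v)$ is a centered binomial variable with success probability $|F(v)-F(0)|$, which is $O(h)$ uniformly on the nonrandom interval $J$. Since $h/n=h^{2m+2}$,

$$
\mathbb E\int_J|D(v)|\,dv\le\int_J\Bigl(\frac{|F(v)-F(0)|}{n}\Bigr)^{1/2}dv=O(h^{m+2}). \tag{5.3}
$$

By Markov's inequality, the right side of (5.2) is $O_P(h^{m-k})$. For $k\le l$ this is $O_P(h^{m-l})$. □

**PROOF OF THEOREM 2.1 FOR $K\ge0$.** We show by induction on $j=0,\dots,t$ that

$$
\hat f_j-f=O_l\bigl(h^{\min(2j,\,m-l)}\bigr)\quad\text{for all }0\le l\le m. \tag{5.4}
$$

For $j=0$ this says that $1-f=O_m(1)$, which follows from (A1).

Assume (5.4) for some $j<t$, and put $g=\hat F_j-\hat F_j(0)$ and $b=h_{j+1}$. If $j=0$, then $g$ is the identity. If $j\ge1$, the case $l=m$ of (5.4) gives $g'=O_m(1)$, and the case $l=0$ shows that $g'\to f(0)>0$ in probability, uniformly on each window. In either case $g$ is regular. Since $K\ge0$, the function $g$ is nondecreasing on $\mathbb R$, so (5.1) holds with $A=2CM$.

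Let $q$, $\varphi$ and $\hat\varphi$ be as in Lemma 5.3. Because $T_q\hat f_j=(g'\circ q)q'=1$,

$$
\psi:=T_q(\hat f_j-f)=1-\varphi . \tag{5.5}
$$

By (A4), $\hat f_{j+1}=T_g\hat\varphi$. On each window we have $f=T_g\varphi$ whp. As $K_b*1=1$, it follows that

$$
\hat f_{j+1}-f=T_g\bigl\{(\psi-K_b*\psi)+(\hat\varphi-K_b*\varphi)\bigr\}. \tag{5.6}
$$

Fix $l\le m$ and let $r=\min(2,m-l)$. By (5.4), and Lemma 5.1 applied to $q$,

$$
\psi=O_{l+r}\bigl(h^{\min(2j,\,m-l-r)}\bigr).
$$

Lemma 5.2 therefore gives

$$
\psi-K_b*\psi=O_l\bigl(h^{\min(2j+r,\,m-l)}\bigr)=O_l\bigl(h^{\min(2j+2,\,m-l)}\bigr),
$$

since both exponents equal $m-l$ when $r<2$. The other term in the braces in (5.6) is $O_l(h^{m-l})$ by Lemma 5.3. By Lemma 5.1, $T_g$ preserves these orders. This proves (5.4) for $j+1$. □

**REMARK 5.1.** The sign of $K$ was used only to obtain (5.1), which says that distant observations are not mapped close to $g(0)$. For a general kernel it remains to verify (5.1) for $g=\hat F_j-\hat F_j(0)$ with $j\ge1$.

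**PROOF OF THEOREM 2.1 FOR GENERAL $K$.** Let $\Delta=\sup|F_n-F|$. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) states that $P(\Delta>\varepsilon)\le C_0e^{-2n\varepsilon^2}$ for all $\varepsilon>0$, with an absolute constant $C_0$. Since $nh^2\to\infty$, we have $\Delta\le h$ whp.

Put $L(s)=\int_{-\infty}^sK$ and $\Lambda=1+\sup|L|$, and define

$$
H_0(y)=y,\qquad H_{j+1}(y)=n^{-1}\sum_{i=1}^nL\Bigl(\frac{H_j(y)-H_j(X_i)}{h_{j+1}}\Bigr).
$$

By induction $H_j'=\hat f_j$, so $H_j-\hat F_j$ is constant in $y$. Let $\delta_j=H_j-F$, and choose $\eta>0$ so that $f(0)/2\le f\le2f(0)$ on $(-\eta,\eta)$. We claim that for $1\le j\le t$ and every compact interval $V\subset(-\eta,\eta)$ there is a constant $B$ such that

$$
\sup_{\mathbb R}|\delta_j|=o_P(1)\qquad\text{and}\qquad\sup_V|\delta_j|\le Bh\ \text{ whp}. \tag{5.7}
$$

Note that $L=0$ on $(-\infty,-1]$ and $L=1$ on $[1,\infty)$. The $i$-th summand of $H_1(y)$ thus equals $1\{X_i\le y\}$ unless $|X_i-y|\le h_1$. Hence

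$$
|\delta_1(y)|\le\Delta+\Lambda\{F(y+h_1)-F(y-h_1)+2\Delta\}.
$$

This gives (5.7) for $j=1$, because $F$ is uniformly continuous on $\mathbb R$ and Lipschitz on $(-\eta,\eta)$.

Suppose the claim holds for some $j$ with $1\le j<t$. The $i$-th summand of $H_{j+1}(y)$ equals $1\{X_i\le y\}$ unless

$$
|F(X_i)-F(y)|\le h_{j+1}+|\delta_j(y)|+|\delta_j(X_i)|. \tag{5.8}
$$

For any $\rho>0$, the set $\{v:|F(v)-F(y)|\le\rho\}$ is an interval of probability at most $2\rho$, so it contains a fraction at most $2\rho+2\Delta$ of the sample. Consequently

$$
\sup_V|\delta_{j+1}|\le\Delta+2\Lambda\Bigl(h_{j+1}+2\sup_W|\delta_j|+\Delta\Bigr) \tag{5.9}
$$

whenever $W\supset V$ contains every $X_i$ that satisfies (5.8) for some $y\in V$.

Taking $V=W=\mathbb R$ in (5.9) proves the first part of (5.7) for $j+1$. For the second part, let $W\subset(-\eta,\eta)$ be a compact interval containing $V$ in its interior. Then $|F(v)-F(y)|$ is bounded away from zero for $y\in V$ and $v\notin W$, while the right side of (5.8) is uniformly $o_P(1)$. So (5.9) holds whp for this $W$, and the claim follows.

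Finally, apply (5.7) with $V=[-\eta/2,\eta/2]$ to

$$
g(v)=F(v)-F(0)+\delta_j(v)-\delta_j(0).
$$

Uniformly in $v\notin V$, we have $|g(v)|\ge f(0)\eta/4-o_P(1)$, which exceeds $Mh$ whp. For all $v\in V$ with $|v|\ge Ah$, we have whp $|g(v)|\ge\{f(0)A/2-2B\}h$, which exceeds $Mh$ if $A$ is large enough. Thus (5.1) holds, and the preceding proof applies unchanged. □
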